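\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\grad}{grad}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof:} }{\mbox{ }\hfill$\square$\medskip}

\begin{document}
\title{Optimal observer design for invariant systems on compact homogeneous spaces at small disturbance energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when an observer made of an internal model and an equivariant innovation is exactly optimal in the worst case. We consider invariant kinematics on a Riemannian homogeneous space $M$ of a compact connected Lie group, measured through an equivariant immersion, with velocity and measurement disturbances of bounded energy. An observer on $M$ is termed sharp if, below a positive energy threshold, a smooth invariant cost function certifies confidence sets in which any two points can be reached with the same measurements. No estimator of any order then has confidence sets of smaller worst-case diameter. We show that every free sensor, meaning one with linearly independent first and second derivatives, admits a sharp observer if and only if all geodesics of $M$ are orbits of one-parameter subgroups. Free sensors are generic in sufficiently large representations, and the geodesic condition holds whenever the velocity disturbance is weighted bi-invariantly on the group. The optimal cost function is unique near the diagonal and is constructed from a single eikonal equation. On spheres we obtain sharp observers for all equivariant sensors, with an explicit threshold.
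\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Observers that exploit Lie group symmetry are a standard alternative to nonlinear filters in navigation problems \cite{BMR,MHP,LTM10}. Lageman, Trumpf and Mahony \cite{LTM} showed that an invariant system with complementary observations projects to its homogeneous output space. For the projected system they proposed observers that add an equivariant innovation to a synchronous internal model, and they identified the choice of an invariant cost function as the main difficulty of the design. Their theory concerns stability. It leaves open which cost function is best, and how much accuracy is lost by keeping only a point of the output space in memory. For linear systems with disturbances of bounded energy the answer is classical: the Kalman filter carries an ellipsoid that no estimator can improve in the worst case \cite{BR}. For nonlinear systems the states consistent with the data form a sublevel set of Mortensen's value function \cite{Mor,JP}, which must in general be propagated by a partial differential equation. Finite-dimensional designs on groups have therefore mostly been approximate. They include the near-optimal filters on the circle and the rotation group \cite{CTMW,ZTM}, the second-order-optimal filter on Lie groups \cite{STMA}, and the invariant and equivariant Kalman filters \cite{BB,EqF}. The closest exact result known to us is due to van Goor and Mahony \cite{vGM}. They solve a minimum energy problem for linearly embedded homogeneous spaces, in a model where the disturbance acts in the ambient vector space and only the endpoint of a trajectory is constrained to the manifold.

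In this paper, we keep the dynamics on the manifold and determine when the observer structure of \cite{LTM} shares the worst-case optimality of the Kalman filter. We treat compact connected groups and disturbance energies below a positive threshold that depends on the space and the sensor. Below this threshold the results are exact, for all inputs and time horizons. The answer is governed by the geodesics of the metric that weights the velocity disturbance. If they are orbits of one-parameter subgroups, then every sensor satisfying a generic rank condition admits an optimal observer with only $\dim M$ states. If they are not, then for generic sensors in sufficiently large representations no equivariant observer on $M$ has a smooth invariant certificate of optimality. The optimal innovation is in general nonlinear in the measurement, so that it is not obtained by tuning a constant gain.

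Several ingredients are classical. Upper bounds come from dissipation inequalities \cite{Wil} and lower bounds from indistinguishable pairs, as in optimal recovery \cite{MR}. The energy needed to separate such a pair is an Agmon distance \cite{HS}; on the circle the same action appears in the analysis of cycle slips \cite{EBS}. We also use the fibration of a symplectic manifold by its Liouville field, which goes back to Kostant, Guillemin and Sternberg \cite{GS}. The new step is to apply this fibration to the Agmon distance. It selects a centre for each indistinguishable pair, and one innovation term turns out to be optimal for all pairs at once.

Section~\ref{sec:problem} formulates the problem and states the main theorem. Section~\ref{sec:structure} constructs the canonical cost function and characterises all sharp observers. Section~\ref{sec:synthesis} constructs the innovation, and Section~\ref{sec:go} establishes the link with geodesics. Direction and attitude estimation are discussed in Section~\ref{sec:example}, and Section~\ref{sec:conclusions} concludes.

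%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Invariant systems with disturbed observations}\label{sec:problem}

In this section, we describe the systems and observers considered and the sense in which an observer can be optimal.

Let $G$ be a compact connected Lie group with Lie algebra $\g$, acting transitively from the right on a manifold $M$ of dimension $n\ge1$. We write $x\cdot X$ for the action, also on tangent vectors, and $x\cdot\zeta\in T_xM$ for the infinitesimal action of $\zeta\in\g$. Fix a point $o\in M$ with stabiliser $H$, and an invariant Riemannian metric with distance $d$. A function on $M\times M$ is invariant if it is unchanged when $G$ acts on both arguments. Its partial differentials are denoted $\dd_1$ and $\dd_2$.

A \textbf{sensor} is an immersion $h\colon M\to\R^N$ with
\[
h(x\cdot X)=\rho(X)^\top h(x)
\]
for an orthogonal representation $\rho$ of $G$. It is determined by the vector $h(o)$ in the space $(\R^N)^H$ of $H$-fixed vectors, and genericity of sensors refers to this space. The metric and the sensor are real analytic, and $|h|$ is constant. Following the terminology of \cite{Gro}, a sensor is \textbf{free} if the vectors $\partial_ih$ and $\partial_i\partial_jh$, $i\le j$, are linearly independent at $o$. This does not depend on the chart.

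We consider the projected system of \cite{LTM} with disturbances,
\begin{equation}\label{eq:sys}
\dot x=x\cdot u+w,\qquad y=h(x)+v .
\end{equation}
The locally integrable input $u(t)\in\g$ is known, while $w(t)\in T_{x(t)}M$ and $v(t)\in\R^N$ are unknown. The \textbf{energy} of a solution is $\frac12\int(|w|^2+|v|^2)\,dt$. If $\dot X=Xu$, then $(x,y)\mapsto(x\cdot X,\rho(X)^\top y)$ maps solutions with zero input bijectively to solutions with input $u$ and preserves energy.

\begin{example}\label{ex:normal}
Consider $\dot X=X(u+\zeta)$ on $G$, where the velocity error $\zeta$ is weighted by an $\mathrm{Ad}$-invariant inner product, as for a gyroscope with three equally accurate axes. Then $x=o\cdot X$ satisfies \eqref{eq:sys}. The least norm of a $\zeta$ that produces a given $w$ defines the normal metric on $M$.
\end{example}

The space $M$ is a \textbf{geodesic orbit space} for $G$ if every geodesic has the form $x\cdot\exp(t\zeta)$ with $\zeta\in\g$ \cite{KV}. Normal metrics always have this property.

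An \textbf{observer} is a system on $M$ of the form
\begin{equation}\label{eq:obs}
\dot{\hat x}=\hat x\cdot u+\alpha(\hat x,y),\qquad \alpha(o\cdot X,y)=K(\rho(X)y)\cdot X .
\end{equation}
Here the \textbf{gain} $K\colon\R^N\to T_oM$ is Lipschitz, $K(h(o))=0$, and $K(\rho(X)^\top y)=K(y)\cdot X$ for $X\in H$. Thus $\alpha$ is an equivariant innovation in the sense of \cite{LTM}, defined also for measurements outside $h(M)$. By contrast, an \textbf{estimator} is an arbitrary function of the signals $u$ and $y$.

A \textbf{cost function} is a continuous invariant function $f\colon M\times M\to[0,\infty)$ that vanishes exactly on the diagonal, is smooth near it, and for which $f(o,\cdot)$ has positive definite Hessian at $o$. Its \textbf{confidence sets} are
\[
B_E(z)=\{a\in M\;|\;f(z,a)\le E\}.
\]
Two states $a,b$ are \textbf{$E$-confusable} if they are the endpoints of two solutions of \eqref{eq:sys} on $(-\infty,0]$ that have $u=0$, the same $y$, and energy at most $E$ each, and whose distance tends to zero as $t\to-\infty$.

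\begin{definition}\label{def:sharp}
An observer is \textbf{sharp}, with cost function $f$ and threshold $E_0>0$, if
\begin{enumerate}
\item[(a)] on the set $\{f<E_0\}$ the function $f$ is smooth and $\frac{d}{dt}f(\hat x,x)\le\frac12(|w|^2+|v|^2)$ for all $u,w,v$;
\item[(b)] for $E<E_0$, any two points of $B_E(o)$ are $E$-confusable.
\end{enumerate}
\end{definition}

The input drops out of $\frac{d}{dt}f$ by invariance. Maximising over $w$ shows that the inequality in (a) is equivalent to
\begin{equation}\label{eq:diss}
\dd_1f(z,a)\,\alpha(z,y)+\tfrac12|\dd_2f(z,a)|^2\le\tfrac12|y-h(a)|^2\qquad\text{for all }y\in\R^N.
\end{equation}
The steady-state Kalman filter and its ellipsoids have the analogous two properties. The next result shows that they imply optimality among all estimators.

\begin{proposition}\label{prop:opt}
Fix a sharp observer, an energy $E<E_0$, a horizon $T\ge0$, an input $u$ and an initial estimate $\hat x(0)$. Call a solution on $[0,T]$ admissible if
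\[
f(\hat x(0),x(0))+\frac12\int_0^T(|w|^2+|v|^2)\,dt\le E .
\]
Then $x(T)\in B_E(\hat x(T))$ for every admissible solution. Conversely, for all $a,b\in B_E(o)$ there are $X\in G$ and two admissible solutions with the same $y$ that end at $a\cdot X$ and $b\cdot X$.

Consequently, for every invariant distance on $M$, the sets $B_E(\hat x(T))$ have the least worst-case diameter among all set-valued estimators that are guaranteed to contain $x(T)$.
\end{proposition}

\begin{proof}
The first claim follows by integrating (a). For the second we may take $u=0$. Let $a(t),b(t)$ be the solutions given by (b). Start the observer at $a(-T')$ at a time $-T'<-T$, and let $z$ be a limit point of its state at time $-T$ as $T'\to\infty$. By (a), $f(z,a(-T))$ and $f(z,b(-T))$ are at most the energies that the respective solutions have spent before $-T$. Shift time by $T$ and translate $z$ to $\hat x(0)$ to obtain two admissible solutions. Any guaranteed set-valued estimate for their common measurement contains both endpoints.
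\end{proof}

\begin{remark}
The lower bound is not an artefact of the initial penalty. The two solutions can instead be started from one known state, by moving it to $b(-T')$ from $a(-T')$ in unit time while $y=h(a(-T'))$. The additional energy tends to zero as $T'\to\infty$.
\end{remark}

The main result of the paper is the following.

\begin{theorem}\label{thm:main}
Let the compact connected group $G$ act transitively and isometrically on $M$.
\begin{enumerate}
\item If $M$ is a geodesic orbit space for $G$, then every free sensor admits a sharp observer with smooth gain.
\item There is a representation $W$ such that, in every orthogonal representation containing $W$, the free sensors are open and dense. If $M$ is not a geodesic orbit space for $G$, then an open and dense set of these sensors admits no sharp observer.
\item For any sensor, the cost functions of any two sharp observers agree near the diagonal.
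\end{enumerate}
\end{theorem}

The theorem follows by combining Theorems~\ref{thm:char}, \ref{thm:synth}, \ref{thm:go} and~\ref{thm:nongo} below.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Structure of sharp observers}\label{sec:structure}

In this section, we show that sharpness imposes a symmetry condition on the sensor, determines the cost function, and reduces the design of the gain to one inequality. All constructions take place in invariant neighbourhoods of the diagonal, which we shrink when necessary.

For a cost function $f$, the two pure second derivatives on the diagonal are equal, and the mixed second derivative is their negative. Hence
\begin{equation}\label{eq:chart}
\xi(a)=-\dd_1f(o,a)\in T_o^*M
\end{equation}
is an $H$-equivariant chart near $o$. We denote its inverse by $x(\xi)$.

\begin{lemma}\label{lem:centre}
Let $f$ be a cost function. For $(a,b)$ near the diagonal and $\lambda\in[0,1]$, the function $z\mapsto\lambda f(z,a)+(1-\lambda)f(z,b)$ has a unique minimiser on $M$. The minimiser depends smoothly on $(a,b)$ and is the only critical point in a ball of fixed radius about $a$.
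\end{lemma}

\begin{proof}
In normal coordinates on a small ball about $a$, both $f(\cdot,a)$ and $f(\cdot,b)$ have positive definite Hessians. Outside the ball they are bounded away from zero, while at $z=a$ both are small. Smoothness follows from the implicit function theorem.
\end{proof}

\subsection{The canonical cost function}

Set
\[
U(a,b)=\tfrac14|h(a)-h(b)|^2 .
\]
The next lemma is the standard description of the Agmon distance to a nondegenerate well \cite{HS}.

\begin{lemma}\label{lem:eik}
Near the diagonal there is an invariant analytic function $S$ with
\begin{equation}\label{eq:eik}
|\dd_1S|^2=U,\qquad S\ge0,\qquad S(b,b)=0 .
\end{equation}
For each $b$, $S(\cdot,b)$ is the only smooth germ at $b$ with these properties, and its Hessian at $b$ is positive definite.
\end{lemma}

\begin{proof}
Since $h$ is an immersion, $U(a,o)=|\Pi a|^2+O(|a|^3)$ in normal coordinates, with $\Pi$ symmetric and positive definite. The Hamiltonian $\frac12(|p|^2-U(a,o))$ has a hyperbolic equilibrium at $(o,0)$. Its unstable manifold is analytic, Lagrangian, contained in the zero level and tangent to $p=\Pi a$. It is therefore the graph of the differential of a solution $S(\cdot,o)$. Conversely, any smooth solution has Hessian $\Pi$. The graph of its differential then consists of trajectories that emanate from the equilibrium, so it is the unstable manifold. By uniqueness $S(\cdot,o)$ is $H$-invariant, and we set $S(a\cdot X,o\cdot X)=S(a,o)$.
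\end{proof}

\begin{definition}
A sensor is \textbf{balanced} if $S(a,b)=S(b,a)$ near the diagonal.
\end{definition}

For the rest of this subsection the sensor is balanced, so that
\begin{equation}\label{eq:bal}
|\dd_1S|^2=|\dd_2S|^2=U .
\end{equation}
The mixed second derivative $S_{12}$ is a bilinear form on $T_aM\times T_bM$, nondegenerate near the diagonal. Define an invariant one-form $\eta$ and an invariant vector field $Z=(Z_1,Z_2)$ by
\begin{equation}\label{eq:Z}
\eta=\dd_1S-\dd_2S,\qquad 2S_{12}(Z_1,\cdot)=\dd_2S,\qquad 2S_{12}(\cdot,Z_2)=\dd_1S .
\end{equation}
In coordinates $\dd\eta=-2\sum S_{a_ib_j}\,\dd a_i\wedge\dd b_j$. Thus $\dd\eta$ is symplectic and $\dd\eta(Z,\cdot)=\eta$. It follows that $\eta(Z)=0$ and that the Lie derivative of $\eta$ along $Z$ is $\eta$.

\begin{proposition}\label{prop:cost}
Let the sensor be balanced. Near the diagonal, the trajectory of $Z$ through $(a,b)$ converges in backward time to a point $(c,c)$, where $c=c(a,b)$ is smooth, symmetric and equivariant. There is a cost function $f$, unique near the diagonal, with
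\begin{equation}\label{eq:f}
f(c(a,b),a)=f(c(a,b),b)=\tfrac12S(a,b).
\end{equation}
It satisfies
\begin{equation}\label{eq:min}
S(a,b)=\min_{z\in M}\big(f(z,a)+f(z,b)\big),
\end{equation}
and it has property (b) of Definition~\ref{def:sharp} for small $E$. In the chart \eqref{eq:chart}, the pairs with $c=o$ are the pairs $(x(\xi),x(-\xi))$, and the maps
\[
h_\pm(\xi)=\tfrac12\big(h(x(\xi))\pm h(x(-\xi))\big)
\]
satisfy
\begin{equation}\label{eq:orth}
|\dd_2f(o,x(\xi))|=|h_-(\xi)|,\qquad \langle h_-(\xi),\D h_+(\xi)\xi\rangle=0 .
\end{equation}
\end{proposition}

\begin{proof}
For $\zeta\in\g$, invariance of $S$ allows us to define
\[
\mu_\zeta=\dd_1S(a\cdot\zeta)=-\dd_2S(b\cdot\zeta)=\tfrac12\eta(a\cdot\zeta,b\cdot\zeta).
\]
The field $Z$ commutes with the action, so $Z\mu_\zeta=\mu_\zeta$. Choose $\zeta_1,\dots,\zeta_n$ such that the $o\cdot\zeta_i$ form a basis, and put $p_i=\mu_{\zeta_i}$. Then $(a,p)$ are coordinates near $(o,o)$, and $Z$ vanishes on the diagonal $p=0$. In the time variable $\sigma=e^t$ the trajectory through $(a,p)$ is $(a_\sigma,\sigma p)$, where
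\[
\frac{da_\sigma}{d\sigma}=\frac{Z_1(a_\sigma,\sigma p)}{\sigma}.
\]
The right hand side is smooth up to $\sigma=0$ and is $O(|p|)$. The flow therefore extends to a smooth family of maps $\Psi_\sigma$, $\sigma\in[0,1]$, with $\Psi_0=(c,c)$. Since $Z$ commutes with the action and with the exchange of $a$ and $b$, the map $c$ is equivariant and symmetric. As $c(a,a)=a$, its differential on the diagonal is the mean of the two tangent vectors.

Let $Y$ be tangent to a fibre of $c$. Both $\D\Psi_\sigma Y$ and the value of $\eta$ at its base point are $O(\sigma)$. Hence $\sigma\eta(Y)=(\Psi_\sigma^*\eta)(Y)=O(\sigma^2)$, and $\eta$ vanishes on the fibres of $c$.

The map $(a,b)\mapsto(c(a,b),a)$ fixes the diagonal and has invertible differential there, so it is a diffeomorphism between neighbourhoods of the diagonal. Thus \eqref{eq:f} defines a smooth invariant function $f$ with the required Hessian, the two equations being equivalent by symmetry. Truncating $f$ at a small positive level and extending it by that constant gives a cost function.

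On a fibre $c=z$ we have $\frac12\dd S=\dd_1S=\dd_2S$, because $\eta$ vanishes there. Differentiating \eqref{eq:f} along the fibre gives
\[
\dd_2f(z,a)=\dd_1S(a,b),\qquad \dd_2f(z,b)=\dd_2S(a,b).
\]
By invariance of $f$ this implies
\begin{equation}\label{eq:mom}
-\dd_1f(z,a)(z\cdot\zeta)=\mu_\zeta=\dd_1f(z,b)(z\cdot\zeta)\qquad\text{for all }\zeta\in\g.
\end{equation}
Hence $z$ is a critical point of $f(\cdot,a)+f(\cdot,b)$, and Lemma~\ref{lem:centre} gives \eqref{eq:min}. For $z=o$, equation \eqref{eq:mom} shows that $\xi(b)=-\xi(a)$ and that $Z$ acts on the fibre as $\dot\xi=\xi$. The first identity in \eqref{eq:orth} now follows from \eqref{eq:bal}.

For the second, differentiate $U=|\dd_2S|^2$ with respect to $a$ in the direction $Z_1$, and $U=|\dd_1S|^2$ with respect to $b$ in the direction $Z_2$. By \eqref{eq:Z},
\[
\langle h_-,T_ah\,Z_1\rangle=|\dd_2S|^2,\qquad -\langle h_-,T_bh\,Z_2\rangle=|\dd_1S|^2 .
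\]
The right hand sides agree by \eqref{eq:bal}. So $h_-$ is orthogonal to $T_ah\,Z_1+T_bh\,Z_2=2\D h_+(\xi)\xi$.

Finally, let $a,b\in B_E(o)$ with $E$ small. Then $S(a,b)\le2E$ by \eqref{eq:min}. Follow the gradient flow of $S$ backwards from $(a,b)$, with measurement $y=\frac12(h(a(t))+h(b(t)))$. Since $\dot S=2U$ is comparable to $S$, the pair tends to the diagonal as $t\to-\infty$. Each solution has $|w|^2=|v|^2=U$, so each has energy $\frac12S(a,b)\le E$.
\end{proof}

We term $f$ the \textbf{canonical cost function} of the sensor.

\subsection{Characterisation of sharp observers}

\begin{theorem}\label{thm:char}
An observer with gain $K$ is sharp with cost function $f$, for some positive threshold, if and only if the sensor is balanced, $f$ is the canonical cost function near the diagonal, and
\begin{equation}\label{eq:gain}
\big|\,\xi(K(y))-\langle h_-(\xi),y-h_+(\xi)\rangle\,\big|\le\tfrac12|y-h_+(\xi)|^2
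\end{equation}
for all $y\in\R^N$ and all $\xi$ in a neighbourhood of zero.
\end{theorem}

\begin{proof}
Suppose first that the sensor is balanced and $f$ is canonical. By equivariance it suffices to test \eqref{eq:diss} at $z=o$ and $a=x(\xi)$. Using $h(a)=h_++h_-$ and \eqref{eq:orth}, it becomes
\[
\langle h_-(\xi),y-h_+(\xi)\rangle-\xi(K(y))\le\tfrac12|y-h_+(\xi)|^2 .
\]
The left side is odd in $\xi$ and the right side is even, so this is equivalent to \eqref{eq:gain}. Property (b) holds by Proposition~\ref{prop:cost}.

It remains to consider an arbitrary sharp observer with cost function $f$, and to prove that the sensor is balanced and $f$ is canonical.

\emph{Step 1: an identity for pairs of solutions.} For $\lambda\in[\frac14,\frac34]$, let $F_\lambda(a,b)$ be the minimum in Lemma~\ref{lem:centre} and let $z$ be the minimiser. Put $p_a=\grad_2f(z,a)$, $p_b=\grad_2f(z,b)$, $\bar y=\lambda h(a)+(1-\lambda)h(b)$ and
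\[
\Gamma_\lambda(a,b)=\lambda(1-\lambda)|h(a)-h(b)|^2-\lambda|p_a|^2-(1-\lambda)|p_b|^2 .
\]
Average \eqref{eq:diss} for $a$ and $b$ with weights $\lambda$ and $1-\lambda$, at $y=\bar y$. The innovation cancels because $z$ is a critical point, and we obtain $\Gamma_\lambda\ge0$.

Consider two solutions with $u=0$ and the same $y$, and let $r_a$ and $r_b$ be their values of $\frac12(|w|^2+|v|^2)$. Then $\dot F_\lambda=\lambda\langle p_a,w_a\rangle+(1-\lambda)\langle p_b,w_b\rangle$, and completing squares gives
\begin{multline}\label{eq:pair}
2\big(\lambda r_a+(1-\lambda)r_b-\dot F_\lambda\big)\\
=\lambda|w_a-p_a|^2+(1-\lambda)|w_b-p_b|^2+|y-\bar y|^2+\Gamma_\lambda .
\end{multline}
Suppose that $F_\lambda(a,b)=E$ is small and that $a,b$ are $E$-confusable. Along the confusing solutions $F_\lambda\to0$ as $t\to-\infty$. By \eqref{eq:pair} it never exceeds $E$, so the pair stays in the neighbourhood where \eqref{eq:pair} is valid. Integration now shows that both energies equal $E$ and that all four terms on the right of \eqref{eq:pair} vanish almost everywhere. By continuity $\Gamma_\lambda=0$ at all times $t\le0$.

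\emph{Step 2: test pairs.} Fix a unit covector $\nu\in T_o^*M$. For small $s_1>0$ there is a unique small $s_2<0$ such that $a=x(s_1\nu)$ and $b=x(s_2\nu)$ satisfy $f(o,a)=f(o,b)=:E$. Moreover $s_2=-s_1+O(s_1^2)$. Write
\begin{equation}\label{eq:tau}
s_1=(1-\lambda)\tau,\qquad s_2=-\lambda\tau,\qquad m=1-2\lambda,
\end{equation}
so that $m=O(\tau)$. As $\lambda\xi(a)+(1-\lambda)\xi(b)=0$, the minimiser is $o$ and $F_\lambda(a,b)=E$. By property (b), Step 1 applies to this pair, which we call a test pair.

\emph{Step 3: every test pair has $\lambda=\frac12$.} Expand
\begin{align*}
h(x(s\nu))&=h_0+sh_1+s^2h_2+s^3h_3+O(s^4),\\
|\dd_2f(o,x(s\nu))|^2&=\pi_2s^2+\pi_3s^3+\pi_4s^4+O(s^5).
\end{align*}
Let $\lambda\in[\frac14,\frac34]$ and small $\tau>0$ now be arbitrary, and define $a,b$ by \eqref{eq:tau}. Up to the action of $G$, this describes all pairs of distinct nearby points. Direct calculation gives, uniformly in $\nu$ and $\lambda$,
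\begin{equation}\label{eq:exp}
\frac{\Gamma_\lambda}{\lambda(1-\lambda)\tau^2}
=C_0+C_1m\tau+\Big(m^2|h_2|^2+\frac{1+3m^2}{4}C_2\Big)\tau^2+O(\tau^3),
\end{equation}
where $C_0=|h_1|^2-\pi_2$, $C_1=2\langle h_1,h_2\rangle-\pi_3$ and $C_2=2\langle h_1,h_3\rangle-\pi_4$.

The left side of \eqref{eq:exp} vanishes on test pairs, so $C_0=0$. It is nonnegative for both signs of $m$, so $C_1=0$. Using the test pairs again, with $m=O(\tau)$, gives $C_2=0$. This holds for every $\nu$. Since $|h|$ is constant, $2\langle h_0,h_2\rangle=-|h_1|^2$, so $|h_2|$ is bounded away from zero. Therefore, for fixed $\lambda\ne\frac12$, we have $\Gamma_\lambda>0$ at all pairs of distinct points sufficiently close to the diagonal. But the confusing solutions of a test pair approach the diagonal with $\lambda$ fixed and $\Gamma_\lambda=0$. Hence $\lambda=\frac12$. Equivalently, $f(o,x(\xi))$ is even in $\xi$.

\emph{Step 4: conclusion.} Put $\tilde S=2F_{1/2}$ and let $\tilde c(a,b)$ be the corresponding minimiser. The function $\tilde S$ is smooth, symmetric and invariant. The pairs with $\tilde c=o$ are the pairs $(x(\xi),x(-\xi))$. By Step 3, every pair of distinct nearby points is a translate of a test pair, and
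\begin{equation}\label{eq:ftilde}
f(\tilde c,a)=f(\tilde c,b)=\tfrac12\tilde S(a,b).
\end{equation}
Also $\grad\tilde S=(p_a,p_b)$. By Step 1 the confusing solutions follow the gradient flow of $\tilde S$, have opposite measurement errors, and have equal energies. Thus the integral of $|\dd_1\tilde S|^2-|\dd_2\tilde S|^2$ vanishes along every backward gradient trajectory. Differentiating with respect to the endpoint shows that the integrand vanishes. Together with $\Gamma_{1/2}=0$ this gives $|\dd_1\tilde S|^2=U$. By Lemma~\ref{lem:eik}, $\tilde S=S$, so the sensor is balanced.

Differentiating the first equality of \eqref{eq:ftilde} along a fibre of $\tilde c$ shows that $\eta$ vanishes on that fibre. The fibres have dimension $n$, so they are Lagrangian for $\dd\eta$. Since $\dd\eta(Z,\cdot)=\eta$, the field $Z$ is tangent to them. Following $Z$ back to the diagonal gives $\tilde c=c$, and \eqref{eq:ftilde} becomes \eqref{eq:f}.
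\end{proof}

Sharp observers are also optimal as point estimators.

\begin{corollary}
In the setting of Proposition~\ref{prop:opt}, let $E$ be sufficiently small. Then $z=\hat x(T)$ minimises the worst-case value of $f(z,x(T))$ among all estimators $z$ with values in $M$. If $M$ is a symmetric space and $G$ contains the products of pairs of geodesic symmetries, then it also minimises the worst-case value of $d(z,x(T))$.
\end{corollary}

\begin{proof}
Choose $\xi$ with $f(o,x(\xi))=E$, and apply Proposition~\ref{prop:opt} to the points $x(\pm\xi)$. By \eqref{eq:f} and \eqref{eq:min}, any estimate has cost at least $E$ for one of the two endpoints.

In the symmetric case, a geodesic symmetry acts on a nearby pair as the exchange of its points followed by an element of $G$. It therefore preserves $S$ and commutes with $c$. The symmetry at the midpoint of $a$ and $b$ then fixes $c(a,b)$, so $c(a,b)$ is this midpoint. If $x(\xi)$ is a point of $B_E(o)$ at maximal distance $R$ from $o$, then the points $x(\pm\xi)$ are at distance $2R$. Every estimator thus has worst-case error at least $R$.
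\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Observer synthesis}\label{sec:synthesis}

In this section, we construct a gain that satisfies \eqref{eq:gain}. The inequality prescribes the value and the differential of $y\mapsto\xi(K(y))$ at $y=h_+(\xi)$:
\begin{equation}\label{eq:jet}
\xi\big(K(h_+(\xi))\big)=0,\qquad \xi\circ\D K(h_+(\xi))=\langle h_-(\xi),\cdot\,\rangle .
\end{equation}
These conditions must be met on a set with a conical singularity at $h(o)$. The orthogonality in \eqref{eq:orth} is the compatibility condition that makes this possible.

We use two facts. By Schwarz's theorem \cite{Sch}, a smooth even function of $\xi\in\R^n$ is a smooth function of the symmetric matrix $\xi\xi^\top$. Secondly, if $q$ is smooth on a ball about zero and $\sum_iq_i(\xi)\xi_i=0$, then
\begin{equation}\label{eq:koszul}
q_i(\xi)=\sum_k\omega_{ik}(\xi)\xi_k,\qquad \omega_{ik}(\xi)=\int_0^1t\,(\partial_kq_i-\partial_iq_k)(t\xi)\,dt=-\omega_{ki}(\xi).
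\end{equation}
Indeed $\sum_k\xi_k\partial_iq_k=-q_i$, so the integrand contracted with $\xi$ is $\frac{d}{dt}(t\,q_i(t\xi))$.

\begin{theorem}\label{thm:synth}
Every free and balanced sensor admits a sharp observer with smooth gain.
\end{theorem}

\begin{proof}
Identify $T_oM$ and $T_o^*M$ with $\R^n$ by an orthonormal basis. Since $h_+$ is even, $h_+(\xi)=\chi_0(\xi\xi^\top)$ near zero, for a smooth map $\chi_0$ on the symmetric matrices. The second derivatives of $h_+$ and $h\circ x$ at zero agree, so freeness implies that $\D\chi_0(0)$ is injective. Extend $\chi_0$ to a local diffeomorphism $\chi(P,s)$ onto a neighbourhood of $h(o)$, where $P$ is symmetric, $s$ denotes the remaining coordinates, and $\chi(P,0)=\chi_0(P)$.

In these coordinates the covector $\langle h_-(\xi),\cdot\rangle$ at the point $(\xi\xi^\top,0)$ is
\[
\sum_{i,j}A_{ij}(\xi)\,\dd P_{ij}+\sum_l\beta_l(\xi)\,\dd s_l,
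\]
with $A$ symmetric and with $A$ and $\beta$ smooth and odd. The orthogonality in \eqref{eq:orth} reads $\xi^\top A(\xi)\xi=0$. By \eqref{eq:koszul}, $A\xi=\omega\xi$ with $\omega$ skew. Applying \eqref{eq:koszul} to each row of $A-\omega$ gives
\[
A_{ij}-\omega_{ij}=\sum_kt_{ijk}\,\xi_k,\qquad t_{ijk}=-t_{ikj}.
\]
As $P$ is symmetric, $\sum A_{ij}\,\dd P_{ij}=\sum t_{ijk}\xi_k\,\dd P_{ij}$. As $\beta(0)=0$, we may also write $\beta_l=\sum_kb_{lk}\xi_k$ with $b_{lk}$ smooth. Because $A$ and $\beta$ are odd, these last two identities persist when $t_{ijk}$ and $b_{lk}$ are replaced by their even parts. By Schwarz's theorem we may therefore regard them as smooth functions of $P$, with $t_{ijk}$ still skew in $j,k$. Define
\begin{equation}\label{eq:K}
K_k(\chi(P,s))=\sum_{i,j}t_{ijk}(P)P_{ij}+\sum_lb_{lk}(P)s_l .
\end{equation}
At $(\xi\xi^\top,0)$, the function $\sum_k\xi_kK_k$ has value $\sum t_{ijk}\xi_i\xi_j\xi_k=0$. In its differential, taken with $\xi$ fixed, the terms containing derivatives of $t_{ijk}$ vanish by the same skew symmetry. Those containing derivatives of $b_{lk}$ vanish because $s=0$. The remaining terms give the required covector, so \eqref{eq:jet} holds.

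Multiply $K$ by a cutoff function equal to one near $h(o)$. By \eqref{eq:jet} and Taylor's theorem there is a constant $C$ such that
\[
\big|\,\xi(K(y))-\langle h_-(\xi),y-h_+(\xi)\rangle\,\big|\le C|\xi|\,|y-h_+(\xi)|^2
\]
for all small $\xi$ and all $y\in\R^N$. The maps $h_\pm$ are $H$-equivariant, so this estimate is preserved when $K$ is replaced by its Haar average $\int_HK(\rho(X)y)\cdot X\,dX$. Taking $y=h(o)$ gives $\xi(K(h(o)))=O(|\xi|^3)$, so $K(h(o))=0$. Thus $K$ is a gain, and it satisfies \eqref{eq:gain} when $\xi$ is small. Theorem~\ref{thm:char} applies.
\end{proof}

\begin{remark}\label{rem:affine}
Setting $y=h(a)$ in \eqref{eq:diss} gives $\dot f\le-\frac12|\dd_2f|^2$ in the absence of disturbances. Every sharp observer is therefore locally exponentially convergent, uniformly in the input. By \eqref{eq:jet}, a gain that is affine in $y$ can be sharp only if $h_-$ is linear in $\xi$ near zero.
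\end{remark}

The freeness assumption cannot simply be omitted.

\begin{example}
Let $M=G=(\R/2\pi\mathbb{Z})^3$ and $h(a)=(\cos a_i,\sin a_i)_{i=1}^3$. Give a covector $p$ the norm $|Ap|$, where $A$ has diagonal entries $1$ and off-diagonal entries $\varepsilon$. This is a geodesic orbit space. We claim that there is no sharp observer for small $\varepsilon\ne0$.

Suppose that there is one. Then $c$ is the midpoint, $V(a)=f(0,a)$ is even, $\xi=\nabla V(a)$, and $|A\nabla V|^2=\sum\sin^2a_i$. The quadratic part of $V$ is $\frac12a^\top A^{-1}a$, so its quartic part solves $\langle Aa,\nabla V_4\rangle=-\frac16\sum a_i^4$. Expanding in $\varepsilon$, the coefficient of $a_1^2a_2a_3$ in $V_4$ is $-\varepsilon^2/16+O(\varepsilon^3)\neq0$.

Consider the four points $a=(\pm t,\pm t,\pm t)$ with an even number of minus signs. They have the same value of $h_+$. Letting $y$ tend to this value in \eqref{eq:gain} shows that every linear relation among the four covectors $\xi$ also holds among the four vectors $h_-$. The only relation among the latter is that their sum vanishes. Since four covectors in $\R^3$ are dependent, their sum must vanish too. However, the sum of the four values of $\partial_1V$ is $8t^3$ times the above coefficient, up to $O(t^5)$. This is a contradiction.
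\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Balanced sensors and geodesic orbit spaces}\label{sec:go}

In this section, we determine the spaces on which all sensors are balanced, which completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:go}
On a geodesic orbit space every sensor is balanced.
\end{theorem}

\begin{proof}
Let $J\colon T^*M\to\g^*$, $J(x,p)(\zeta)=p(x\cdot\zeta)$, be the momentum map. At any point of $T^*M$, the generator of the geodesic flow agrees with the lifted action of some $\zeta\in\g$. At that point the differentials of their Hamiltonians $\frac12|p|^2$ and $J(\cdot)(\zeta)$ agree. Hence the differential of $|p|^2$ vanishes on $\ker\dd J$ everywhere. By the constant rank theorem there is a nonempty open set $O\subset T^*M$ in which the fibres of $J$ are connected submanifolds. On $O$ the norm $|p|$ is then a function of $J$. After translating $O$, we may assume that it contains a point $(o,p_0)$.

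Let $\Pi$ be the Hessian of $S(\cdot,o)$ at $o$, and let $a=t\,\Pi^{-1}p_0$ in normal coordinates. As $t\to0$, the points
\[
\big(a,\;t^{-1}\dd_1S(a,o)\big)\qquad\text{and}\qquad\big(o,\;-t^{-1}\dd_2S(a,o)\big)
\]
both tend to $(o,p_0)$. For a fixed small $t$ they therefore lie in $O$ for all $a$ in an open set. They have the same momentum, by invariance of $S$. So $|\dd_2S(a,o)|^2=|\dd_1S(a,o)|^2$ on this open set. By analyticity and invariance, $|\dd_2S|^2=U$ near the whole diagonal. Thus $S(b,a)$ also solves \eqref{eq:eik}, and uniqueness gives $S(b,a)=S(a,b)$.
\end{proof}

\begin{theorem}\label{thm:nongo}
There is a representation $W$ such that, in every orthogonal representation containing $W$, the free sensors are open and dense. If $M$ is not a geodesic orbit space, then an open and dense set of these sensors is not balanced.
\end{theorem}

\begin{proof}
The even $H$-invariant polynomials on $T_oM$ are the invariants of the compact group $H\times\{\pm1\}$. They separate its orbits and have finitely many homogeneous generators. Fix an integer $k$ larger than the degrees of these generators.

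Let $\J$ be the finite-dimensional space of smooth invariant functions near the diagonal that are $O(d^2)$, taken modulo those that are $O(d^{k+1})$. Equivalently, $\J$ consists of the $k$-jets of such functions $F(\cdot,o)$ at $o$. Let $\J_s\subset\J$ be the classes of symmetric functions, and let $\J^+\subset\J$ be the open convex cone of classes with positive definite Hessian.

The formula $\Lambda(F)=|\dd_1F|^2$ defines a polynomial map $\J^+\to\J^+$, and this map has an analytic inverse. Indeed, the Hessian $\Pi$ of $F$ is recovered by a matrix square root. The higher Taylor terms are then recovered successively by inverting the operator $2\langle\Pi a,\nabla\rangle$, which has positive eigenvalues on homogeneous polynomials of positive degree. If a sensor is balanced, then the class of its function $U$ lies in
\[
\mathcal{N}=\{F\in\J_s\cap\J^+\;|\;\Lambda^{-1}(F)\in\J_s\}.
\]
This is an analytic subset of the convex set $\J_s\cap\J^+$, so it is either nowhere dense or the whole set.

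\emph{If $\mathcal N$ is the whole set, then $M$ is a geodesic orbit space.} We have $\Lambda(d^2/2)=d^2$. By assumption the differential of $\Lambda^{-1}$ at $d^2$ maps $\J_s$ injectively into itself, and hence onto itself. Therefore
\[
F\mapsto LF=\langle\dd_1(d^2/2),\dd_1F\rangle
\]
preserves $\J_s$. Let $P$ be one of the generators, of degree $j$, extended invariantly to $TM$. Define a smooth symmetric invariant function near the diagonal by
\[
F(\gamma(t+r),\gamma(t-r))=P(r\dot\gamma(t))=r^jP(\dot\gamma(t))
\]
for unit speed geodesics $\gamma$. For $a=\gamma(t_1)$ and $b=\gamma(t_2)$ we have $LF(a,b)=(t_1-t_2)\partial_{t_1}F$ and $LF(b,a)=(t_2-t_1)\partial_{t_2}F$. With $t_1=t+r$ and $t_2=t-r$ this gives
\[
LF(a,b)-LF(b,a)=2r^{j+1}\frac{d}{dt}P(\dot\gamma(t)).
\]
The left side is $O(r^{k+1})$ and $k>j$, so $P(\dot\gamma)$ is constant. Hence $\dot\gamma(t)$ stays in the union of the $G$-orbits of $\pm\dot\gamma(0)$. These compact orbits are equal or disjoint, so $\dot\gamma(t)$ stays in the orbit of $\dot\gamma(0)$. The geodesic spray at $\dot\gamma(0)$ thus agrees with the action of some $\zeta\in\g$. As the spray is invariant, $\gamma(t)=\gamma(0)\cdot\exp(t\zeta)$.

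\emph{Choice of $W$.} Let $W_l$ be the sum of the first $l$ eigenspaces of the Laplacian on $M$. An orthonormal basis of $W_l$ defines an equivariant map $\varphi$ into a Euclidean space, which we identify with $W_l$. Eigenfunction expansions of smooth functions converge with all derivatives. For large $l$ the functions in $W_l$ therefore realise all $2$-jets at $o$, so $\varphi$ is free.

Represent a class in $\J_s$ by a smooth symmetric invariant function $F$ on $M\times M$. Its projection to $W_l\otimes W_l$ is $F_l(a,b)=\langle\varphi(a),B\varphi(b)\rangle$, where $B$ is symmetric and commutes with $G$. Since $F$ vanishes on the diagonal,
\[
F_l(a,a)+F_l(b,b)-2F_l(a,b)=\big\langle\varphi(a)-\varphi(b),B(\varphi(a)-\varphi(b))\big\rangle
\]
converges to $-2F$ with all derivatives. The classes of functions of this last form make up an increasing sequence of subspaces of $\J_s$ with dense union. They therefore exhaust $\J_s$ for large $l$. Fix such an $l$ and put $W=W_l$.

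In a representation containing $W$, freeness is the nonvanishing of a polynomial in $h(o)$, and it holds for $h=\varphi$. So it holds on an open dense set. The map from $h(o)$ to the class of $U$ in $\J_s$ is polynomial. The variations $h=\varphi+\varepsilon B\varphi$ show that it is a submersion at $\varphi(o)$, and hence on an open dense set. If $M$ is not a geodesic orbit space, then $\mathcal N$ is closed and nowhere dense in $\J_s\cap\J^+$. An open dense set of free sensors then avoids it.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example: Direction and attitude estimation}\label{sec:example}

In this section, we return to the applications that motivated \cite{LTM}. On spheres the freeness assumption is not needed and the threshold can be computed.

Let $M=S^n\subset\R^{n+1}$ with the round metric, let $G=SO(n+1)$, and let $h$ be any sensor. For $d(a,b)=2\theta\le\pi$ write
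\[
\tfrac12|h(a)-h(b)|=g(\sin\theta),\qquad \Phi(\theta)=\int_0^\theta g(\sin s)\,ds .
\]

\begin{theorem}\label{thm:sphere}
For every sensor on $S^n$ there is $\theta_0\in(0,\pi/2]$ such that $g$ is concave and nondecreasing on $[0,\sin\theta_0]$. For any such $\theta_0$ there is a sharp observer with cost function $f=\Phi(\min(d,\theta_0))$ and threshold $E_0=\Phi(\theta_0)$. For $E<E_0$, its worst-case angular error over admissible solutions is $\Phi^{-1}(E)$, and no estimator does better.
\end{theorem}

\begin{proof}
Decomposing $\rho$ along a great circle gives $g(\sin\theta)^2=\sum_jc_j\sin^2j\theta$, a finite sum over integers $j\ge1$ with $c_j\ge0$. Thus
\[
g(t)^2=\sum_jc_jj^2t^2\big(1-\tfrac13(j^2-1)t^2+O(t^4)\big).
\]
Either $g$ is linear, or it is an odd analytic function near zero with positive linear and negative cubic coefficient. This proves the first claim.

Let $a$ lie in the cap of radius $\theta_0$ about $o$, and let $p_a$ be its orthogonal projection to $T_oS^n$. Identifying vectors with covectors, $\xi(a)=g(|p_a|)\,p_a/|p_a|$. By concavity and monotonicity, $g(t)=\int\min(t,r)\,d\sigma(r)$ on $[0,\sin\theta_0]$ for a positive measure $\sigma$. Hence $\xi(a)$ is the corresponding integral of the projections of $p_a$ onto the balls of radius $r$. Each of these projections is $1$-Lipschitz and has range of diameter $2r$. For $a,b$ in the cap, it follows that
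\[
|\xi(a)-\xi(b)|\le2g\big(\tfrac12|p_a-p_b|\big)\le2g\big(\tfrac12|a-b|\big)=|h(a)-h(b)| .
\]
Kirszbraun's theorem \cite{Kir} states that a $1$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a $1$-Lipschitz extension to the whole space. Extend $h(a)\mapsto\xi(a)$ in this way and average over $H$ to obtain a gain $K$. Since $|\dd_2f|=|\xi|$,
\[
-\langle\xi(a),K(y)\rangle+\tfrac12|\xi(a)|^2\le\tfrac12|K(y)-K(h(a))|^2\le\tfrac12|y-h(a)|^2,
\]
which is \eqref{eq:diss}.

Two points of $B_E(o)$ have the form $\gamma(\pm\theta_1)$ for a unit speed geodesic $\gamma$, with $\theta_1\le\Phi^{-1}(E)$. Let $\dot\theta=g(\sin\theta)$ with $\theta(0)=\theta_1$, and let $y$ be the mean of the two vectors $h(\gamma(\pm\theta(t)))$. Each of the solutions $\gamma(\pm\theta(t))$, $t\le0$, has energy $\Phi(\theta_1)\le E$. So the observer is sharp. The cap $B_E(o)$ has diameter $2\Phi^{-1}(E)$, and Proposition~\ref{prop:opt} gives the last claim.
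\end{proof}

On undisturbed measurements with $d(\hat x,x)<\theta_0$, the innovation just constructed is $-\grad_1f(\hat x,x)$. The observer is then the gradient-like observer of \cite{LTM}, for a cost function that is dictated by the sensor.

Consider for instance a direction $x\in S^2$ that is measured both as a vector and as an unsigned axis, $h(x)=(x,\kappa\,xx^\top)$, with the Frobenius norm on the second component. Then
\[
g(t)=t\sqrt{1+2\kappa^2(1-t^2)} .
\]
This function is concave, and it is nondecreasing as long as $4\kappa^2t^2\le1+2\kappa^2$. The observer is therefore exactly optimal for worst-case errors below $45^\circ$ for every $\kappa$, and below $90^\circ$ when $\kappa^2\le\frac12$. For $\kappa\ne0$ the direction of $h_-$ changes along each ray. By Remark~\ref{rem:affine}, no constant linear gain is sharp.

Finally, let $M=G=SO(3)$ and $h(R)=R^\top B$, where the columns of $B$ are three linearly independent, weighted reference vectors. This sensor is free. Indeed, in exponential coordinates the first and second derivatives of $R^\top$ at the identity form bases of the skew and of the symmetric matrices. For the bi-invariant metric of Example~\ref{ex:normal}, Theorem~\ref{thm:main} gives a sharp observer with three states for every such $B$.

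The conclusion fails for a fully anisotropic velocity disturbance. Take $B=I$ and a right invariant metric whose inverse matrix $Q$ has three distinct eigenvalues. Write $ab^{-1}=\exp(s_\times)$ with $s\in\R^3$, and $S(a,b)=\psi(s)$. Then $U=1-\cos|s|$ and, in the right trivialisation,
\[
\dd_1S=\nabla\psi+\tfrac12\,s\times\nabla\psi+O(|s|^3).
\]
The Hessian of $\psi$ is $\Pi=(2Q)^{-1/2}$. If the sensor were balanced, then $\psi$ would be even, and the cubic terms of \eqref{eq:eik} would give $\det(Q\Pi s,s,\Pi s)=0$ for all $s$. In an eigenbasis of $Q$, this determinant is a nonzero multiple of $s_1s_2s_3$, by the Vandermonde formula. By Theorem~\ref{thm:char} there is no sharp observer.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:conclusions}

For free sensors on a compact geodesic orbit space, an internal model with an equivariant innovation attains the least possible worst-case uncertainty at every disturbance energy below a positive threshold. The cost function that certifies this is unique near the diagonal, and the geodesic orbit condition is necessary for the statement to hold for all free sensors. The optimality is a worst-case property and is not claimed for each individual measurement record. The threshold has been computed only on spheres. The negative results concern equivariant observers on $M$ with smooth invariant cost functions, and leave open what finite-dimensional observers of higher order can achieve.

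%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{BB} A.~Barrau and S.~Bonnabel. The invariant extended Kalman filter as a stable observer. \emph{IEEE Trans. Automat. Control}, 62:1797--1812, 2017.

\bibitem{BR} D.~P. Bertsekas and I.~B. Rhodes. Recursive state estimation for a set-membership description of uncertainty. \emph{IEEE Trans. Automat. Control}, 16:117--128, 1971.

\bibitem{BMR} S.~Bonnabel, P.~Martin, and P.~Rouchon. Symmetry-preserving observers. \emph{IEEE Trans. Automat. Control}, 53:2514--2526, 2008.

\bibitem{CTMW} P.~Coote, J.~Trumpf, R.~Mahony, and J.~C. Willems. Near-optimal deterministic filtering on the unit circle. In \emph{Proc. IEEE Conference on Decision and Control}, 2009.

\bibitem{EBS} D.~Ezri, B.~Z. Bobrovsky, and Z.~Schuss. The exit problem in optimal non-causal estimation. arXiv:0802.0414, 2008.

\bibitem{Gro} M.~Gromov. \emph{Partial Differential Relations}. Springer, 1986.

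\bibitem{GS} V.~Guillemin and S.~Sternberg. \emph{Geometric Asymptotics}. American Mathematical Society, 1977.

\bibitem{HS} B.~Helffer and J.~Sj\"ostrand. Multiple wells in the semi-classical limit I. \emph{Comm. Partial Differential Equations}, 9:337--408, 1984.

\bibitem{JP} M.~R. James and I.~R. Petersen. Nonlinear state estimation for uncertain systems with an integral constraint. \emph{IEEE Trans. Signal Process.}, 46:2926--2937, 1998.

\bibitem{Kir} M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.}, 22:77--108, 1934.

\bibitem{KV} O.~Kowalski and L.~Vanhecke. Riemannian manifolds with homogeneous geodesics. \emph{Boll. Un. Mat. Ital. B (7)}, 5:189--246, 1991.

\bibitem{LTM} C.~Lageman, J.~Trumpf, and R.~Mahony. Observer design for invariant systems with homogeneous observations. arXiv:0810.0748, 2008.

\bibitem{LTM10} C.~Lageman, J.~Trumpf, and R.~Mahony. Gradient-like observers for invariant dynamics on a Lie group. \emph{IEEE Trans. Automat. Control}, 55:367--377, 2010.

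\bibitem{MHP} R.~Mahony, T.~Hamel, and J.-M. Pflimlin. Nonlinear complementary filters on the special orthogonal group. \emph{IEEE Trans. Automat. Control}, 53:1203--1218, 2008.

\bibitem{MR} C.~A. Micchelli and T.~J. Rivlin. A survey of optimal recovery. In \emph{Optimal Estimation in Approximation Theory}, pages 1--54. Plenum, 1977.

\bibitem{Mor} R.~E. Mortensen. Maximum-likelihood recursive nonlinear filtering. \emph{J. Optim. Theory Appl.}, 2:386--394, 1968.

\bibitem{STMA} A.~Saccon, J.~Trumpf, R.~Mahony, and A.~P. Aguiar. Second-order-optimal minimum-energy filters on Lie groups. \emph{IEEE Trans. Automat. Control}, 61:2906--2919, 2016.

\bibitem{Sch} G.~W. Schwarz. Smooth functions invariant under the action of a compact Lie group. \emph{Topology}, 14:63--68, 1975.

\bibitem{EqF} P.~van Goor, T.~Hamel, and R.~Mahony. Equivariant filter (EqF). \emph{IEEE Trans. Automat. Control}, 68:3501--3512, 2023.

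\bibitem{vGM} P.~van Goor and R.~Mahony. Global minimum energy state estimation for embedded nonlinear systems with symmetry. arXiv:2409.08623, 2024.

\bibitem{Wil} J.~C. Willems. Dissipative dynamical systems, part I: General theory. \emph{Arch. Rational Mech. Anal.}, 45:321--351, 1972.

\bibitem{ZTM} M.~Zamani, J.~Trumpf, and R.~Mahony. Near-optimal deterministic filtering on the rotation group. \emph{IEEE Trans. Automat. Control}, 56:1411--1414, 2011.

\end{thebibliography}
\end{document}
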